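# Penalized Least Squares beyond NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huo and Chen proved that penalized least squares is NP-hard for a class of penalties, and described the problem as equivalent to exact cover by 3-sets. We ask when a reduction in the opposite direction can exist. One exists for piecewise quadratic penalties with rational parameters. We prove two lower bounds outside this class.

First, take any lower semicontinuous nonconvex penalty that is $C^4$, with nonzero third derivative, near some point. Locating a global minimizer to within a fixed distance is then PosSLP-hard. This covers the nonconvex bridge penalties and the Nikolova penalty.

Second, the same task is hard for the existential theory of the reals, $\exists\mathbb R$, for Lipschitz penalties that are most concave away from the origin and meet smoothness and rationality conditions there. Deciding whether the optimal value is strictly below a threshold is $\exists\mathbb R$-complete for the Geman–McClure and Tukey penalties. It is also $\exists\mathbb R$-complete for SCAD with rational parameters, after a particular polynomial rounding of one knot on an arbitrarily short interval.

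**Keywords:** penalized least squares; nonconvex penalty; existential theory of the reals; PosSLP; bridge regression; SCAD

**AMS Subject Classification:** 62J07; 68Q17; 90C26

## 1. Introduction

The difficulty of nonconvex penalized regression is usually expressed as NP-hardness. Huo and Chen [1] obtained it for several penalties by a reduction from exact cover by 3-sets (X3C). Chen et al. [2] settled the bridge penalty, which [1] had left open. Chen et al. [3] proved strong NP-hardness of approximating the optimal value for general losses and concave penalties.

The abstract of [1] speaks of an *equivalence* with X3C. An equivalence would mean that an oracle for a combinatorial problem suffices to compute the estimator. This is true for the $\ell_0$, hard-threshold and SCAD penalties. We show that extending it to other penalties would settle open problems in complexity theory. For the Nikolova or bridge penalty it would put PosSLP, the problem of finding the sign of an arithmetic circuit, in $\mathrm P^{\mathrm{NP}}$. For a slightly rounded SCAD penalty, which meets the hypotheses of the main theorem of [1], it would put all of $\exists\mathbb R$ there. Both statements hold even if the estimator is only wanted to a fixed accuracy. We know of no earlier PosSLP- or $\exists\mathbb R$-hardness result for least squares with a fixed coordinatewise penalty.

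Several ideas in the proofs have precedents. Etessami and Yannakakis [4] showed that getting near an exact solution, in their case a Nash equilibrium, can be PosSLP-hard. Miltzow and Schmiermann [5] extracted arithmetic from a curved constraint by Taylor expansion at a doubly exponentially small scale. Fearnley et al. [6] encoded the gates of a circuit as terms of an objective. Schaefer and Štefankovič [7] used repeated squaring to pass from equations to strict inequalities. The difficulty in our setting is that there are no constraints at all. The coefficients interact only through a convex quadratic, and each gadget must be controlled on the whole space.

Section 2 defines the computational problems and recalls what is known. Section 3 states the PosSLP lower bound, and Section 4 the $\exists\mathbb R$ lower bound. Section 5 shows that least absolute deviations and support vector machines behave differently. Section 6 discusses the limits of the results. The main proofs are in the appendices.

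## 2. Problem Formulation

Fix a rational $\lambda_0>0$ and a lower semicontinuous penalty $p:[0,\infty)\to[0,\infty)$. Write $P(x)=p(|x|)$. For rational $\Phi$ and $y$, consider

$$(\mathrm{PLS})\qquad \min_x\ F(x)=\|y-\Phi x\|_2^2+\lambda_0\sum_{i=1}^n P(x_i).$$

We study two problems in the Turing model.

- **VAL.** Given $\Phi$, $y$ and a rational $f_0$, decide whether $F(x)<f_0$ for some $x$.
- **EST$_\varepsilon$.** Given $\Phi$ and $y$ such that $F$ attains its minimum, output a rational vector within distance $\varepsilon$, in the maximum norm, of some global minimizer. Here $\varepsilon>0$ is fixed.

A reduction may use finitely many rational constants that depend on $p$. Hardness of EST$_\varepsilon$ will always be shown with a single call to it.

### 2.1. Complexity Classes and Known Upper Bounds

An instance of **PosSLP** [8] is a program $n_0=1,n_1,\dots,n_r$ in which each later term is the sum, difference or product of two earlier ones. The question is whether $n_r>0$.

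The class $\exists\mathbb R$ consists of the problems reducible to the solvability of polynomial equations and inequalities over the reals [7]. It contains NP. Neither PosSLP nor $\exists\mathbb R$ is known to lie in the polynomial hierarchy. For upper bounds in the counting hierarchy, see [8] and the recent preprint [9].

The following is a routine consequence of Vavasis [10]. See also the quadratic programming formulations of Liu, Yao and Li [11].

**Proposition 2.1:** *Suppose $p$ is piecewise quadratic with finitely many pieces, and its knots, coefficients and values at the knots are rational. Then VAL is in NP, and an exact global minimizer can be found in polynomial time with an NP oracle.*

Indeed, $F$ is the minimum of finitely many quadratics, each restricted to a product of closed intervals on which it is bounded below. Each has a rational minimizer of polynomial size [10], so binary search applies.

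## 3. General PosSLP-Hardness for PLS Estimators

**Theorem 3.1 (PosSLP-hardness of PLS):** *Suppose the penalty satisfies the following two conditions.*

*S1. $P$ is not convex.*

*S2. Near some $a>0$, $p$ is of class $C^4$, and $p'''(a)\ne0$.*

*Then EST$_\varepsilon$ is PosSLP-hard for some $\varepsilon>0$ depending only on $p$.*

Appendix B contains the proof. The theorem needs no monotonicity, and it does not require the values or derivatives of $p$ to be rational or computable. The unknown Taylor coefficients either cancel by symmetry or enter as common positive factors.

Condition S2 is close to the negation of the hypothesis of Proposition 2.1, which gives the following alternative.

**Corollary 3.2:** *Let $p$ be piecewise $C^4$ with finitely many pieces, and let $P$ be nonconvex. Then either $p$ is piecewise quadratic, or EST$_\varepsilon$ is PosSLP-hard for some $\varepsilon>0$.*

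Examples satisfying S1 and S2 include:

- the bridge penalty $x^c$, for any real $0<c<1$;
- the Nikolova penalty $x/(1+x)$;
- the logarithmic penalty $\log(1+x)$;
- the exponential penalty $1-e^{-x}$.

For these, the list of selected variables is already hard to find. This is also proved in Appendix B.

**Corollary 3.3:** *For each penalty in this list, finding the support of some global minimizer of (PLS) is PosSLP-hard.*

## 4. Hardness for the Existential Theory of the Reals

A stronger conclusion holds when the maximum concavity of the penalty, in the sense of Zhang [12], is attained away from zero.

**Theorem 4.1 ($\exists\mathbb R$-hardness of PLS):** *Suppose the penalty satisfies the following three conditions.*

*R1. $p$ is Lipschitz on $[0,\infty)$.*

*R2. There are $\kappa,a_*>0$ such that $P(x)+\kappa x^2/2$ is convex on $\mathbb R$, $p$ is $C^2$ with convex $p''$ near $a_*$, and $p''(a_*)=-\kappa$.*

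*R3. Arbitrarily close to $a_*$ there are rational points $a$ near which $p$ is $C^6$, such that $p'(a),\dots,p^{(4)}(a)$ are rational, $p'''(a)\ne0$ and $p^{(4)}(a)>0$.*

*Then:*

*(i) It is $\exists\mathbb R$-hard to decide that a given rational point is not a global minimizer.*

*(ii) EST$_\varepsilon$ is $\exists\mathbb R$-hard for some $\varepsilon>0$ depending only on $p$.*

*(iii) If the graph of $p$ is semialgebraic over $\mathbb Q$ and $p$ is rational at the points in R3, then VAL is $\exists\mathbb R$-complete.*

Appendix C contains the proof. Each penalty in the following table is Lipschitz, and its derivatives are rational functions over $\mathbb Q$ near $a_*$. Its second derivative has the global minimum $-\kappa$ at $a_*$, and $p^{(4)}(a_*)>0$. Conditions R1–R3 follow.

| Penalty | $p(x)$ | $a_*$ | $\kappa$ |
|---|---|---|---|
| Geman–McClure | $x^2/(1+x^2)$ | $1$ | $1/2$ |
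| Tukey | $1-(1-x^2)_+^3$ | $\sqrt{3/5}$ | $24/5$ |
| Cauchy | $\log(1+x^2)$ | $\sqrt3$ | $1/4$ |
| Arctangent | $\arctan x$ | $1/\sqrt3$ | $3\sqrt3/8$ |

Next, let $p$ be the SCAD or hard-threshold penalty with rational parameters. At its last knot $\tau$, the second derivative jumps from $-\kappa$ to $0$. Take a rational $\delta>0$ smaller than the length of the preceding piece. Define the *rounded penalty* $p_\delta\in C^1$ by $p_\delta(0)=0$, by $p_\delta'=p'$ outside $(\tau-\delta,\tau+\delta)$, and inside this interval by

$$p_\delta''(x)=-\kappa+\kappa(3s^2-2s^3),\qquad s=\frac{x-\tau+\delta}{2\delta}.$$

This is consistent because $\int_0^1(3s^2-2s^3)\,ds=1/2$. Conditions R1–R3 hold with $a_*=\tau-\delta$.

The function $p_\delta$ is nondecreasing, concave, nonlinear on $[0,\tau+\delta]$, and constant afterwards. It therefore also satisfies conditions C1–C4 of [1, Theorem 3.1], with $\tau_0=\tau+\delta$ and $c=\kappa/2$. We read their strict inequality C4 for $0<x<\tau_0$, since it cannot hold at $x=0$.

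**Corollary 4.2:** *For the four penalties in the table, and for every rounded SCAD or hard-threshold penalty, EST$_\varepsilon$ is $\exists\mathbb R$-hard for some $\varepsilon>0$. For the Geman–McClure, Tukey and rounded penalties, VAL is $\exists\mathbb R$-complete.*

Thus VAL is in NP for SCAD itself. For any one of its rounded versions, VAL is in NP if and only if $\mathrm{NP}=\exists\mathbb R$.

The construction also bears on local minimizers, which [1] regards as the practical alternative to global ones. Here the global conditions can be dropped.

**Theorem 4.3:** *Suppose $p$ is $C^6$ near a rational $a>0$, its first four derivatives at $a$ are rational, $p'''(a)\neq0$, and $p''(a)<0<p^{(4)}(a)$. Then it is $\exists\mathbb R$-hard to decide that $(a,\dots,a)$ is not a local minimizer of (PLS).*

This is analogous to the NP-hardness theorem of Murty and Kabadi [13] on local optimality. The sign of $p^{(4)}$ matters. For the nonconvex bridge penalty it is negative, and Hu et al. [14, Theorem 3.2] used this to characterize nonzero local minimizers by a zero gradient and a positive definite Hessian on the support.

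## 5. Least Absolute Deviations and Support Vector Machines

In [1], similar reductions handle the squared loss, the absolute loss (PLAD) and the hinge loss (PSVM). For concave penalties, the last two admit an upper bound that separates them from our results.

**Proposition 5.1:** *Let $p$ be continuous and concave, and given by finitely many rational functions with rational coefficients and knots. Then the analogues of VAL for (PLAD) and (PSVM) are in NP, and exact global minimizers can be found in polynomial time with an NP oracle.*

*Proof.* Cut the space along the coordinate hyperplanes and along the hyperplanes where a loss term has a kink. Each closed cell is a polyhedron containing no line. On it the objective is concave and bounded below, so it attains its minimum at a vertex [15, Corollary 32.3.4]. The vertices and their objective values are rational and of polynomial size. Guessing a vertex, together with binary search, proves both claims. $\square$

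The proposition covers the Nikolova penalty and the rounded penalties. For rounded SCAD, the threshold problem is therefore strictly harder with squared loss than with absolute or hinge loss, unless $\mathrm{NP}=\exists\mathbb R$.

## 6. Discussion and Conclusion

NP-hardness accurately describes (PLS) for the piecewise quadratic penalties of [1]. Within the class covered by its main theorem, the lower bound can be raised to $\exists\mathbb R$. For VAL with a penalty semialgebraic over $\mathbb Q$, it cannot be raised further.

These are worst-case statements. In our instances of EST$_\varepsilon$, two well-separated fits have objective values that differ by a doubly exponentially small amount. The results therefore add nothing to [3] on approximating the optimal *value*. PosSLP is not known to be NP-hard, so Theorem 3.1 supplements the earlier lower bounds without subsuming them.

Two questions remain open. Our completeness proof concerns the strict inequality $F(x)<f_0$, and does not cover the weak inequality used in [1]. Also, the bridge and Nikolova penalties fail R2, and we do not determine the exact complexity of EST$_\varepsilon$ for them.

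## Appendix A. Two Auxiliary Lemmas

Throughout the appendices, $c$, $C$ and the constants in $O(\cdot)$ are positive and independent of the instance.

Call a polynomial of degree at most two *good* if it is convex, bounded below and has rational coefficients. A *profile* is a function

$$E(t)=\min_u\{q_0(t,u)+P(u)\}+\text{const}$$

such that $q_0$ is good and strictly convex in $u$, $E$ is $C^4$ near $0$, and $E'''(0)>0$. A profile is a quadratic plus a finite concave function, so it is continuous. It also satisfies $|E(t)|\le C(1+t^2)$.

Fix a profile. Call a function *admissible* if, up to an additive constant, it has the form

$$G(\xi,s)=q(\xi,s)+\sum_jE(\ell_j(\xi,s))+\sum_iP(s_i),$$

where $q$ is good and the $\ell_j$ are rational linear forms.

**Lemma A.1:** *From an admissible $G$ one can compute in polynomial time an instance of (PLS), with coefficient vector $(u,s)$, such that*

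$$\frac{F(u,s)}{\lambda_0}=\min_\xi\Big\{q+\sum_j q_0(\ell_j,u_j)\Big\}+\sum_jP(u_j)+\sum_iP(s_i)+\text{const}.$$

*In particular, if $G$ attains its minimum, so does $F$, and their minimizers have the same $s$-parts.*

*Proof.* By completing squares, $\lambda_0$ times the expression in braces is a constant plus a positive rational combination of squares of rational affine functions. A weight $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by the binary expansion of $ab$. The expression is thus $\|y_0-\Phi_0(u,s)-\Phi_1\xi\|_2^2$ plus a constant, with rational data. Minimizing over $\xi$ multiplies $y_0$ and $\Phi_0$ by the rational orthogonal projector onto $(\operatorname{range}\Phi_1)^\perp$. $\square$

Let $e$ be $E$ minus its Taylor polynomial of degree two at $0$, and put $\alpha=E'''(0)/6>0$. Then $|e(t)|\le Ct^2$ for all $t$. Define

$$T(a,b,c)=e(a+b+c)+e(a-b-c)+e(-a+b-c)+e(-a-b+c).$$

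For $z=(a,b,c)$ we have

$$|T(z)|\le C\|z\|^2\ \text{ everywhere},\qquad \nabla\big(T-24\alpha\,abc\big)=O(\|z\|^3)\ \text{ near }0. \tag{A1}$$

The same sum with $E$ in place of $e$ equals

$$T(z)+2E''(0)\|z\|_2^2+4E(0). \tag{A2}$$

The next lemma turns a comparison of two tiny numbers into a jump of fixed size in the estimator.

**Lemma A.2:** *Suppose $P$ is not convex. There is a function $\Omega(A,B;w,w',s_1,s_2)$ that becomes admissible after adding a constant multiple of $E''(0)(A^2+B^2)$, and there are constants $\rho,r_0,C>0$, with the following properties. Put $Z=\max(|A|,|B|)$ and $\omega(A,B)=\min_{w,w',s}\Omega$.*

*(a) The minimum is attained, $\omega$ is lower semicontinuous, and $|\omega|\le C\min(Z^4,Z^2)$.*

*(b) If $Z\le r_0$, then $\nabla_{A,B}\Omega=O(Z^3)$ at every minimizing $(w,w',s)$.*

*(c) If $Z\le r_0$ and $|A^4-B^4|>CZ^5$, then at every minimizer $|s_1-s_2|\ge\rho$, and $s_1-s_2$ has the sign of $A^4-B^4$.*

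*Proof.* **A symmetric switch.** Put $d=s_1-s_2$ and

$$D(s)=M_1(s_1+s_2-2b)^2+M_2d^2+P(s_1)+P(s_2).$$

We choose rational $b$ and $M_1,M_2>0$ so that no minimizer of $D$ has $d=0$.

A lower semicontinuous midpoint convex function is convex. Hence $P(b_0+t)+P(b_0-t)\le2P(b_0)-4\eta$ for some $b_0,t$ and $\eta>0$. Choose $r>0$ with $2P\ge2P(b_0)-\eta$ on $[b_0-r,b_0+r]$. Then choose $M_1$, $b$ and $M_2$, in this order, so that

$$M_1r^2\ge2P(b_0),\qquad |b-b_0|\le r/2,\qquad 4M_1(b-b_0)^2\le\eta,\qquad 4M_2t^2\le\eta.$$

Now $D\ge2P(b_0)-\eta$ on the diagonal, while $D(b_0+t,b_0-t)\le2P(b_0)-2\eta$. The function $D$ is coercive and lower semicontinuous. So there are $\rho,\rho'>0$ such that $\rho\le|d|\le\rho'$ whenever $D(s)$ is close enough to $\min D$.

**Definition of $\Omega$.** For a small rational $\theta>0$, let

$$\tau(a,c)=T(\theta a,\theta a,\theta c)=e(\theta c+2\theta a)+e(\theta c-2\theta a)+2e(-\theta c).$$

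With $\mu=1+6E''(0)\theta^2$, set

$$\Omega=D(s)+4E''(0)\theta^2d^2+\mu(w^2+w'^2)+\tau(A,w)+\tau(B,w')+\tau(w,-d)+\tau(w',d).$$

By (A2), $\Omega+4\theta^2E''(0)(A^2+B^2)$ is admissible. By (A1),

$$|\Omega-D(s)-w^2-w'^2|\le C\theta^2(Z^2+w^2+w'^2+d^2),$$

with $C$ independent of $\theta$. Since $D\ge M_2d^2$, for small $\theta$ the minimum is attained, $\omega$ is lower semicontinuous, and $|\omega|\le C(1+Z^2)$. Moreover, for $Z\le1$, every minimizer has bounded $w,w'$ and $D(s)\le\min D+O(\theta^2)$. Hence $\rho\le|d|\le\rho'$.

**Expansion.** For $|d|\le\rho'$ write

$$\Omega=\widetilde D(s)+U(A,w,d)+U(B,w',-d),$$
$$U(A,w,d)=\mu w^2+\tau(A,w)+\tau(w,-d)-\tau(0,-d).$$

The function $\widetilde D$ is symmetric in $s_1,s_2$.

Take $\theta$ so small that $\pm\theta\rho'$ lie in the middle half of a fixed interval around $0$ on which $e$ is $C^4$ and $e'''>0$. The last two terms of $U$ form a second difference of $e$ at $-\theta d$ with step $2\theta w$. Its absolute value is at most $C\theta^2w^2$, by Taylor's formula for small steps and by $|e(t)|\le Ct^2$ for the others. So, for small $\theta$, we have $U\ge w^2/2-CA^2$. Fix such a $\theta$.

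Since $U(A,0,d)=\tau(A,0)=O(A^4)$, a minimizing $w$ is $O(|A|)$ when $A$ is small. For $w=O(|A|)$, (A1) gives

$$U=\tau(A,0)+\mu(d)w^2+24\alpha\theta^3A^2w+O(|w||A|^3),$$

where $\mu(d)=\mu+4\theta^2e''(-\theta d)\ge1/2$. It follows that a minimizing $w$ is $O(A^2)$, and that

$$\min_wU=\tau(A,0)-\frac{(12\alpha\theta^3)^2A^4}{\mu(d)}+O(|A|^5).$$

This is $O(A^4)$, which gives (a) after we subtract the constant $\omega(0,0)$ from $\Omega$. Also $\partial_A\tau(A,w)=O(|A||w|+|A|^3)=O(|A|^3)$, and likewise for $B$. This gives (b).

Finally, exchanging $s_1$ and $s_2$ and minimizing again over $w,w'$ changes $\Omega$ by

$$(12\alpha\theta^3)^2(A^4-B^4)\Big(\frac1{\mu(d)}-\frac1{\mu(-d)}\Big)+O(Z^5).$$

Because $e'''>0$, the last bracket has the sign of $d$ and is bounded away from zero for $\rho\le|d|\le\rho'$. At a minimizer the change is nonnegative, which proves (c). $\square$

## Appendix B. Proofs of Theorem 3.1 and Corollary 3.3

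**A profile.** We may take $a$ in S2 rational. For a large integer $M$, put

$$E(t)=\min_u\{M(u-a-t)^2+P(u)\}.$$

A minimizer satisfies $M(u-a-t)^2\le P(a+t)$. So for small $t$ it lies in an interval on which $p$ is $C^4$, $p'''\ne0$ and $2M+p''>0$. It is the unique solution $u(t)$ there of $2M(u-a-t)+p'(u)=0$, and $u(t)$ is $C^3$.

Since $E'(t)=p'(u(t))$, the function $E$ is $C^4$ near $0$. Differentiation gives $E'''=p'''(u)\,(u')^3\neq0$. Replacing $t$ by $-t$ if necessary, we obtain a profile.

**A homogeneous circuit.** Let $n_0=1,\dots,n_r$ be a PosSLP instance. Put $J=2r+C_1$ for a large integer constant $C_1$, and put $K=J+r+1$. Define

$$v^0=\dots=v^J=1,\qquad v^{J+j}=(n_0,\dots,n_j)\quad(1\le j\le r),\qquad v^K=(n_r,n_r-1).$$

Then $v^k=Q_k(v^{k-1})$, where each component of $Q_k$ is a sum of at most two quadratic monomials with coefficients $\pm1$. To get this form, multiply linear terms by the coordinate holding $n_0$.

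**The instance.** Introduce variables $x=(x^0,\dots,x^K)$ of the same dimensions as the $v^k$. For each monomial $\pm x_i^{k-1}x_j^{k-1}$ in component $l$ of $Q_k$, take the term

$$T(\vartheta x_i^{k-1},\vartheta x_j^{k-1},\mp\vartheta x_l^k).$$

Add terms $T(\vartheta x_i^k,0,0)$ until every variable occupies the same number of argument slots. Let $\Lambda$ be the total number of terms, which is polynomial in $r$. Put $\vartheta=1/(C_2\Lambda)$ for a large integer constant $C_2$.

Start from the good quadratic $\|x\|_2^2-x^0/2$. By (A2) and Lemma A.2, the function

$$G=\sum_k\mu_k\|x^k\|_2^2-\tfrac12x^0+\sum T+\Omega(\vartheta x^K;w,w',s)$$

is admissible for suitable real numbers $\mu_k=1+O(\Lambda\vartheta^2)\in[3/4,5/4]$. The reduction does not need to know these numbers.

By (A1) and Lemma A.2(a), $|\sum T|+|\omega(\vartheta x^K)|\le\|x\|_2^2/4$. After minimizing over $(w,w',s)$, the objective is therefore at least $(\|x\|_2^2-\|x\|_2)/2$, and it vanishes at $x=0$. So minimizers exist and satisfy $\|x\|_2\le1$.

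**Every minimizer runs the circuit.** Fix a minimizer. Put

$$m_k=\|x^k\|_\infty,\qquad m_{K+1}=0,\qquad g_k=12\alpha\vartheta^3/\mu_k.$$

Stationarity in $x^0$ gives $2\mu_0x^0=1/2+O(\Lambda\vartheta^3)$, so $0<x^0\le1/2$. For $k\ge1$, stationarity in $x^k$, together with (A1) and Lemma A.2(b), gives

$$\|x^k-g_kQ_k(x^{k-1})\|_\infty\le g_k\Big[C\Lambda m_km_{k+1}+\tfrac14\big(m_{k-1}^3+m_k^3+m_{k+1}^3\big)\Big].$$

The factor $1/4$ arises because the remainders carry a factor $O(\Lambda\vartheta^4)$, and $\Lambda\vartheta$ is small. Note that $\Lambda g_k$ is also as small as we wish.

If $m_{k+1}\le m_k$, the inequality implies $m_k\le3g_km_{k-1}^2+m_k/4$. Hence $m_k\le4g_km_{k-1}^2\le m_{k-1}$. By downward induction from $k=K$, this holds for all $k\ge1$. Substituting back,

$$\|x^k-g_kQ_k(x^{k-1})\|_\infty\le g_km_{k-1}^3. \tag{B1}$$

For $k\le J$, (B1) gives $0<x^k\le(x^{k-1})^2$. Thus $\eta:=x^J$ satisfies $0<\eta\le2^{-2^J}$.

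Define $\eta_J=\eta$ and $\eta_k=g_k\eta_{k-1}^2\le\eta$ for $k>J$. Put $\delta_k=\|x^k/\eta_k-v^k\|_\infty$, so that $\delta_J=0$. With $\Gamma=2^{2^{r+1}}$, we have $\|v^k\|_\infty+1\le\Gamma$ for all $k$. As long as $\delta_{k-1}\le1$, (B1) gives

$$\delta_k\le4\Gamma\delta_{k-1}+\eta\Gamma^3.$$

Since $\log_2(4\Gamma)^{r+8}\le2^{2r+5}$, the choice of $C_1$ makes $\eta(4\Gamma)^{r+8}$ smaller than any prescribed constant. Induction now yields $\delta_k\le\eta(4\Gamma)^{r+4}\le1/(16\Gamma^3)$ for $J\le k\le K$.

**Reading the answer.** Put $(A,B)=\vartheta x^K$. The number $(A^4-B^4)/(\vartheta\eta_K)^4$ differs by at most $8\Gamma^3\delta_K\le1/2$ from $n_r^4-(n_r-1)^4$. This integer is nonzero, and it is positive exactly when $n_r>0$.

Also $Z\le\vartheta\eta_K\Gamma$, and $\eta\Gamma^5$ is small. Hence $Z\le r_0$ and $|A^4-B^4|>CZ^5$. By Lemma A.2(c), every minimizer has $s_1-s_2\ge\rho$ if $n_r>0$, and $s_1-s_2\le-\rho$ otherwise. Lemma A.1 proves Theorem 3.1 with $\varepsilon=\rho/3$. $\square$

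**Proof of Corollary 3.3.** Each listed penalty is increasing and vanishes at $0$, and its second derivative is negative and increasing. Choose the switch in Lemma A.2 as follows. Take $M_1=1$ and a rational $b>0$ with $p(2b)<2b^2$. Put $c_0=-p''(4b+1)$, and take $M_2\le\min(1/2,c_0/8)$.

Then $D(2b,0)<4b^2$, so every minimizer of $D$ has $0<s_1+s_2<4b$. Its entries cannot have opposite signs, since $(s_1+s_2,0)$ would be better. It therefore lies in $[0,4b]^2$.

Wherever $0<|s_1|,|s_2|\le4b+1$, the second derivative of $D$ in the direction $(1,-1)$ is at most $8M_2-2c_0\le-c_0$. So each minimizer of $D$ has exactly one nonzero entry. In particular $d\ne0$, as Lemma A.2 requires.

For small $\theta$ and $Z\le1$, the $s$-part of a minimizer of $\Omega$ is close to a minimizer of $D$. The other terms of $\Omega$ change the second derivative above by $O(\theta^2)$. Again exactly one of $s_1,s_2$ is nonzero, and it is positive. The support thus determines the sign of $s_1-s_2$. $\square$

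## Appendix C. Proofs of Theorems 4.1 and 4.3

We use two published facts.

1. Deciding whether a system of rational quadratic equations has a solution in the closed unit ball is $\exists\mathbb R$-complete [16, Lemma 3.9]. After adding a slack variable, we may assume that the system $g_i(\xi)=0$ includes $\|\xi\|_2^2-1=0$, and simply ask whether it is solvable.
2. There is an absolute constant $C_*$ with the following property. If such a system has bit length $L\ge2$ and no solution, then $\max_i|g_i(\xi)|\ge2^{-2^{L^{C_*}}}$ for $\|\xi\|_2\le2$. This follows by applying the bound of [17] on nonzero minima of polynomials to $\sum g_i^2$ on that ball, after clearing denominators.

We scale the equations at the outset so that their coefficients have absolute value at most one. Write

$$\varphi(t)=\min(|t|^3,t^2),\qquad \psi(t)=\min(t^4,t^2)\le\varphi(t).$$

The first lemma adapts the repeated squaring argument of [7].

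**Lemma C.1:** *Let $N\ge L^{C_*}$ and $\chi=2^{-2^N}$. In time polynomial in $N$ one can construct a rational quartic form $H(x)$, with polynomially bounded coefficients and a distinguished variable $h$, such that:*

*(a) $H\ge-\chi h^4$ everywhere;*

*(b) $H\ge0$ everywhere if the system is unsolvable;*

*(c) if the system is solvable, then $H(x^*)\le-\chi^{16}$ at some $x^*$ with $h=1$ and $\|x^*\|_\infty\le1$.*

*Proof.* Let $x=(h,\xi,z_1,\dots,z_N,z_*)$, and write $z_0=h$. Consider the quadratic forms

$$h^2g_i(\xi/h),\qquad hz_k-\tfrac18z_{k-1}^2\quad(1\le k\le N),\qquad \sum_{k=1}^Nz_k^2+z_*^2-h^2.$$

Let $H$ be the sum of their squares minus $z_N^4/256$.

If the system is solvable, all these forms vanish at a point with $h=1$ and $z_k=8^{-(2^k-1)}$. This gives (c). If $h=0$, the last form shows that $H\ge0$.

By homogeneity, it remains to examine a point with $h=1$ and $H<0$. Let $\varrho$ be the largest absolute value of the forms there. Then $\varrho<z_N^2/16\le(1+\varrho)/16$. So $\varrho<1/15$, $|z_N|\le2$ and $\|\xi\|_2\le2$.

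Put $\epsilon_0=1$ and $\epsilon_k=\epsilon_{k-1}^2/4$. From $|z_k|\le\varrho+z_{k-1}^2/8$, induction gives $|z_k|\le2\varrho+\epsilon_k$. Since $2\varrho\le|z_N|/4$, we get $|z_N|\le2\epsilon_N\le2\chi$. Hence $H\ge-\chi$, which proves (a). Also $\varrho<\chi$, so the second fact shows that the system is solvable. This proves (b). $\square$

For a point $a$ as in R3, define

$$R(u)=P(a+u)-p(a)-p'(a)u-\tfrac12p''(a)u^2.$$

**Lemma C.2:** *The point $a$ can be chosen so that $p''(a)<0$ and the locally Lipschitz function $R$ satisfies*

$$|R'(u)|\le C\min(u^2,|u|)\ \text{ a.e.},\qquad R(t)+R(-t)\ge c\,\psi(t). \tag{C1}$$

*Proof.* The first bound follows from R1 and Taylor's formula. For the second, put

$$S_a(t)=P(a+t)+P(a-t)-2p(a)-p''(a)t^2.$$

Choose $r>0$ such that $p''$ is continuous and convex on $[a_*-2r,a_*+2r]\subset(0,\infty)$. For $|a-a_*|\le r$, the even function $S_a$ is convex on $[-r,r]$. At a point from R3 it equals $p^{(4)}(a)t^4/12+o(t^4)$. Hence $S_a(t)\ge ct^4$ on $[-r,r]$.

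By R2 we have $p''\ge p''(a_*)$ near $a_*$, and by R3 $p''$ is not constant there. So $2\sigma:=S_{a_*}(r)>0$. Put $t_0=\max(r,8\operatorname{Lip}(p)/\kappa)$. Take $a$ so close to $a_*$ that

$$S_a(r)\ge\sigma,\qquad (\kappa+p''(a))t_0^2\le\sigma/2,\qquad p''(a)\le-\kappa/2.$$

By R2, $S_a(t)+(\kappa+p''(a))t^2$ is even and convex on $\mathbb R$, hence nondecreasing for $t\ge0$. Thus $S_a\ge\sigma/2$ on $[r,t_0]$. For $t\ge t_0$ we have $S_a(t)\ge\kappa t^2/2-2\operatorname{Lip}(p)t\ge\kappa t^2/4$. $\square$

**Positive fourth powers.** For a large integer $M$, put

$$e(t)=\min_u\{M(u-t)^2+R(u)\},\qquad W(t)=e(t)+e(-t).$$

Since $|R(u)|\le Cu^2$, a minimizing $u$ satisfies $|u|\le2|t|$. By (C1), $|R(u)-R(t)|\le C\sqrt{\psi(t)}\,|u-t|$. Hence

$$R(t)-C\psi(t)/M\le e(t)\le R(t),$$

with $C$ independent of $M$.

As in Appendix B, $e$ is $C^6$ near $0$. With $\alpha=p'''(a)/6$, the minimizer is $u=t-3\alpha t^2/(2M)+O(|t|^3)$. Therefore

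$$e(t)=\alpha t^3+\beta t^4+O(|t|^5),\qquad \beta=\frac{p^{(4)}(a)}{24}-\frac{9\alpha^2}{4M}.$$

Fix $M$ large. Then $\alpha$ and $\beta$ are rational, $\beta>0$, and for all $t$,

$$|e(t)|\le C\varphi(t),\qquad W(t)\ge c\,\psi(t),\qquad |W(t)-2\beta t^4|\le Ct^6. \tag{C2}$$

Replacing $e(t)$ by $e(-t)$ if necessary, assume $\alpha>0$. Because $p''(a)<0$, the function $e$ is a profile, with penalized variable $a+u$. Its Taylor polynomial of degree two vanishes, so $E=e$ in Appendix A.

**Negative fourth powers.** The values of $H$ on the unit sphere can be extremely close to zero. We therefore need a negative fourth power whose error has a known sign.

**Lemma C.3:** *There are an admissible function $\Psi(v,t)$ with $\Psi(0,0)=0$ and rational numbers $\nu,\gamma>0$ such that*

$$\Psi(v,t)\ge-\nu t^4+\varphi(t^2)+\varphi(v)+t^4\,\mathbf 1\{v<t^2\}, \tag{C3}$$
$$\Psi(v,t)\ge\varphi(v)-C(1+t^2), \tag{C4}$$
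$$\Psi(\gamma t^2,t)\le-\nu t^4+Ct^6\qquad(|t|\le1). \tag{C5}$$

*Proof.* Let $\Delta=e(t-v)+e(-t-v)$. It is even in $t$, so near the origin

$$\Delta=2\beta t^4-6\alpha vt^2+O(|v|^3+v^2t^2+|v|t^4+t^6).$$

The remainder is $O(|v|^3+t^6)$. Away from the origin, $\varphi(v)+\varphi(t^2)\ge c(1+v^2+t^4)$. So there is a constant $C_0$ such that, for all $v$ and $t$,

$$\Delta\ge2\beta t^4-6\alpha vt^2-C_0\big(\varphi(v)+\varphi(t^2)\big),\qquad \Delta\ge-C_0(v^2+t^2). \tag{C6}$$

Choose a rational $\epsilon>0$ so small that

$$\gamma:=3\alpha/\epsilon\ge2,\qquad \nu:=9\alpha^2/\epsilon-2\beta>0,\qquad \epsilon\gamma^2/4\ge C_0+2.$$

Put $C_3=2C_0+2$ and $Y(v)=e(Kv)+W(K^2v)$. For a large integer constant $K$, we claim

$$Y(v)\ge C_3\varphi(v)-\epsilon v^2\,\mathbf 1\{v<0\}. \tag{C7}$$

There are three cases.

- If $|v|\ge K^{-2}$, then (C2) gives $Y\ge(cK^4-CK^2)v^2\ge C_3v^2$.
- If $0\le v<K^{-2}$, then $Y\ge e(Kv)\ge\alpha K^3v^3/2\ge C_3v^3$.
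- If $-K^{-2}<v<0$, then
$$Y-C_3|v|^3\ge v^2\big(cK^8v^2-(CK^3+C_3)|v|\big)\ge-\frac{(CK^3+C_3)^2}{4cK^8}\,v^2\ge-\epsilon v^2.$$

Set $\Psi=\epsilon v^2+Y(v)+\Delta$. By (C6) and (C7),

$$\Psi+\nu t^4\ge\Big[\epsilon(v-\gamma t^2)^2-\epsilon v^2\mathbf 1\{v<0\}\Big]+(C_0+2)\varphi(v)-C_0\varphi(t^2).$$

If $v<t^2$, the bracket is at least $\epsilon\gamma^2t^4/4\ge(C_0+2)t^4$. If $v\ge t^2$, the bracket is nonnegative and $\varphi(v)\ge\varphi(t^2)$. Both cases give (C3).

Inequality (C4) follows from (C7), the second bound in (C6), and $v^2\le1+\varphi(v)$. The expansion of $\Delta$ and $Y(v)=O(|v|^3)$ give (C5). $\square$

**Assembling the instance.** We first write

$$H=2\beta\sum_i\ell_i^4-\nu\sum_jk_j^4$$

with rational linear forms, where both lists contain every coordinate and $k_1=h$. To do this, expand each monomial of $H-(2\beta-\nu)\sum_l x_l^4$ using

$$384\,x_1x_2x_3x_4=\sum_{\sigma\in\{\pm1\}^4}\sigma_1\sigma_2\sigma_3\sigma_4\,(\sigma_1x_1+\dots+\sigma_4x_4)^4.$$

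Then absorb the positive rational weights into the forms. A weight $m/n=mn^3/n^4$ is a sum of logarithmically many rational fourth powers, by the base-16 expansion of $mn^3$.

The number of forms, and the $\ell_1$-norms of their coefficient vectors, are bounded by some $\Lambda\ge2$ polynomial in $N$. For an integer $I$, define

$$G_1(x,v)=I^4\sum_iW\big(\ell_i(x)/I\big)+\sum_j\Psi\big(v_j,k_j(x)\big).$$

The factor $I^4$ is realized by repeating terms. So $G_1$ is admissible, and it has polynomial size if $I$ is polynomially bounded.

Put $X=\|x\|_\infty$. For $X\ge1$, (C2) and (C4) give

$$G_1\ge c\min(X^4,I^2X^2)-C\Lambda^3X^2+\sum_j\varphi(v_j).$$

Choose a polynomially bounded $X_0\ge1$ such that the right side is at least $X^2+\sum_j\varphi(v_j)$ whenever $X,I\ge X_0$.

For $X\le X_0$, (C2) and (C3) give

$$G_1\ge H(x)-C\Lambda^7X^6/I^2+\varphi(X^2)+\sum_j\varphi(v_j)+h^4\,\mathbf 1\{v_1<h^2\}.$$

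Here $\varphi(X^2)\ge X^6/X_0^2$. Choose a polynomially bounded $I\ge X_0$ with $I^2\ge C\Lambda^7X_0^2$. Now apply Lemma C.1, separating the cases $v_1<h^2$ and $v_1\ge h^2$. On the whole space we obtain

$$G_1\ge\varphi(v_1)-\chi_1v_1^2,\qquad \chi_1=\begin{cases}\chi&\text{if the system is solvable},\\0&\text{otherwise}.\end{cases} \tag{C8}$$

The same two estimates show that $G_1-\varphi(v_1)/2$ is coercive.

If the system is solvable, take $x=tx^*$ and $v_j=\gamma k_j(x)^2$. By (C2) and (C5),

$$G_1\le-\chi^{16}t^4+C\Lambda^7t^6\qquad(0<t\le1/\Lambda). \tag{C9}$$

**Proof of Theorem 4.1(i) and (iii).** Apply Lemma A.1 to $G_1$, and put $\mathbf a=(a,\dots,a)$. Let $L_l(x,v)$ be the arguments of $e$ that occur in $G_1$, with their signs reversed if $e$ was reflected. Then

$$\frac{F(\mathbf a+u)-F(\mathbf a)}{\lambda_0}=\min_{x,v}\Big\{\epsilon\|v\|_2^2+M\sum_l\big(u_l-L_l(x,v)\big)^2\Big\}+\sum_lR(u_l). \tag{C10}$$

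The infimum of the right side is $\inf G_1$.

If the system is unsolvable, (C8) shows that $\mathbf a$ is a global minimizer. If it is solvable, (C9) gives negative values of $G_1$ with $(x,v)\to0$. The corresponding minimizing $u$ also tends to $0$. So $\mathbf a$ is not even a local minimizer. This proves (i).

If $p(a)$ is rational, then $f_0=F(\mathbf a)$ is a rational threshold, and VAL is $\exists\mathbb R$-hard. If the graph of $p$ is semialgebraic over $\mathbb Q$, then VAL is expressed by an existential sentence of polynomial length. This proves (iii).

**Proof of Theorem 4.1(ii).** Build a second function $G_2(x',v')$ in the same way from the solvable system $\xi^2-1=0$, with $N+5$ in place of $N$. Its parameter in Lemma C.1 is $\chi_2=\chi^{32}$. By enlarging $N$ polynomially, we may assume that $\chi$ is below any prescribed constant, and that $C\Lambda^7\le1/\chi$ in (C9) for both constructions.

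Put $A=v_1$ and $B=v_1'$. By Lemma A.2(a), there is a rational constant $0<\vartheta\le1$ with

$$|\omega(\vartheta A,\vartheta B)|\le\tfrac12\big(\psi(A)+\psi(B)\big).$$

The function $G=G_1+G_2+\Omega(\vartheta A,\vartheta B;w,w',s)$ is admissible, because $E''(0)=0$. It attains its minimum by the coercivity noted after (C8). Fix a minimizer and put $Z=\max(|A|,|B|)$.

First we bound $Z$ from above. By (C8),

$$0\ge\min G\ge\tfrac12\varphi(Z)-2\chi Z^2.$$

Hence $Z\le4\chi$ and $\min G\ge-Z^2$.

Next we bound $Z$ from below. If the given system is solvable, use (C9) with $t=\chi^9$ and set the second block to zero. This gives

$$\min G\le-\chi^{52}+\chi^{53}+\gamma^4\chi^{72}\le-\chi^{54},$$

so $Z\ge\chi^{27}$. The same argument applied to the second block shows that $Z>0$ in all cases.

Finally, setting either block to zero cannot improve the minimizer. By (C8) and the bound on $\omega$,

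$$|A|^3\le2\chi_1A^2+2B^4,\qquad |B|^3\le2\chi_2B^2+2A^4.$$

Since $(4Z^4)^{1/3}\le Z/2$, these inequalities imply

$$|A|\le\max(4\chi_1,Z/2),\qquad |B|\le\max(4\chi^{32},Z/2).$$

If the system is unsolvable, then $\chi_1=0$, so $|A|\le Z/2$ and $|B|=Z$. If it is solvable, then $Z\ge\chi^{27}$, so $|B|\le Z/2$ and $|A|=Z$.

In both cases $|A^4-B^4|\ge15Z^4/16$, and Lemma A.2(c) applies to $(\vartheta A,\vartheta B)$. Every minimizer has $s_1-s_2\ge\rho$ if the system is solvable, and $s_1-s_2\le-\rho$ otherwise. Lemma A.1 proves (ii) with $\varepsilon=\rho/3$. $\square$

**Proof of Theorem 4.3.** For a small $r>0$, let $\widetilde R=R$ on $[-r,r]$, and let

$$\widetilde R(t)=R(\pm r)+(|t|-r)^2\qquad\text{for }\pm t>r.$$

Since $p^{(4)}(a)>0$, the function $\widetilde R$ satisfies (C1). The estimates (C2)–(C9) use only (C1) and the behaviour of $R$ near zero. Carry out the construction with $\widetilde R$. Then $u=0$ is a local minimizer of the right side of (C10), with $\widetilde R$ in place of $R$, exactly when the system is unsolvable.

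Putting $R$ back changes nothing near $u=0$. Because $p''(a)<0$ and $p'(a),p''(a)$ are rational, the argument of Lemma A.1 turns the resulting function into an instance of (PLS). $\square$
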